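\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,amsthm}
\usepackage[breaklinks=true]{hyperref}
\usepackage[letterpaper]{geometry}
\newcommand{\be}{\ensuremath{\mathbb E}}
\newcommand{\Z}{\ensuremath{\mathbb Z}}
\newcommand{\G}{\ensuremath{\mathscr G}}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the Khinchin--Kahane inequality for metric groups]
{A short proof of the Khinchin--Kahane inequality\\
for abelian metric groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $S$ be a Rademacher sum in an abelian group with a
translation-invariant metric $d$, and let $p,q \in [1,\infty)$. Khare and
Rajaratnam bounded the $L^q$-norm of $d(0, 2^l S)$, where
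$2^{l-1} \leqslant q < 2^l$, by a universal multiple of the $L^p$-norm of
$d(0,S)$. We give a short, self-contained proof of their theorem, which
also lowers the constant and removes the dilation by $2^l$. We exchange
the tails of two independent copies of $S$ at a stopping time, and take
expectations in one pointwise inequality. No maximal inequality, tail
estimate or iteration is needed.

The same argument applies to products of independent variables, each a
fair choice between two elements, in any semigroup whose metric is
invariant on both sides.
\end{abstract}
\maketitle

\section{Introduction}

The moments of a sum of vectors with random signs are all comparable to
one another. For real numbers this goes back to Khinchin \cite{Khi}, and
for normed spaces it is due to Kahane \cite{Kah2}. Throughout,
$r_1, \dots, r_n$ are independent \textit{Rademacher variables}, that is,
uniform random elements of $\{ \pm 1 \}$.

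\begin{theorem}[Kahane \cite{Kah2}]
Given $p,q \in [1,\infty)$, there is a constant $C_{p,q}$ such that every
sum $S = \sum_{k=1}^n r_k x_k$ with coefficients in a Banach space
satisfies
$\be[ \| S \|^q ]^{1/q} \leqslant C_{p,q} \, \be[ \| S \|^p ]^{1/p}$.
\end{theorem}

Lata{\l}a and Oleszkiewicz \cite{LO} showed that the best value of
$C_{1,2}$ is $\sqrt{2}$. Their argument uses the homogeneity of the norm,
as does Borell's derivation \cite{Bor} of Kahane's theorem from
hypercontractivity. Homogeneity is not available on a torus or a finite
group, and Khare and Rajaratnam found the following version of the
inequality, which does without it.

\begin{theorem}[Khare and Rajaratnam {\cite[Section~2]{KR}}]\label{TKR}
Let $\G$ be an abelian group with a translation-invariant metric $d$, let
$x_1, \dots, x_n \in \G$, and put $S = \sum_{k=1}^n r_k x_k$. If
$p,q \in [1,\infty)$ and $l$ is the integer with
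$2^{l-1} \leqslant q < 2^l$, then
\[
\be \left[ d(0, 2^l S)^q \right]^{1/q} \leqslant
K_q \, \be \left[ d(0,S)^p \right]^{1/p},
\qquad K_q = 64 q^2 (q/4)^{1/q}.
\]
\end{theorem}

The proof in \cite{KR}, which is the only earlier one known to us, adapts
Kahane's method (see \cite[Chapter~2]{Kah}) and has four stages. A
stopping time gives L\'evy's maximal inequality over $\G$. A second
stopping time, a change of signs, and two applications of L\'evy's
inequality then bound the tail of $2S$ by a product of tails of $S$. This
bound is iterated $l$ times, which produces the dilation $2^l$. Finally
the resulting tail estimate is integrated. Related work of the same
authors \cite{KR4,KR3} extends the Hoffmann-J{\o}rgensen inequality to
metric semigroups and derives moment bounds from it; those bounds concern
the maximum of the partial sums and involve the largest summand.

In this paper the four stages are replaced by one involution of
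$\{ \pm 1 \}^{2n}$ and one pointwise inequality. Under the hypotheses of
Theorem~\ref{TKR}, they give
\[
\be \left[ d(0,S)^q \right]^{1/q} \leqslant
12 q \, 6^{-1/q} \, \be \left[ d(0,S)^p \right]^{1/p}.
\]
This is Theorem~\ref{Tmain}. It implies Theorem~\ref{TKR}, including the
value of $K_q$, by the triangle inequality. Beyond the axioms of a metric
group, the proof uses only the inequalities of Minkowski, H\"older and
Bernoulli. The other results of \cite{KR}, namely the L\'evy inequality
and the transfer principle for normed semigroups, are neither used nor
reproved.

The devices in the proof are old. Stopping at a first passage, bounding
the overshoot by one increment, and absorbing a small multiple of the
$q$th moment all belong to the method of Kahane and Hoffmann-J{\o}rgensen
\cite{Kah,HJ}; see also \cite[Chapter~6]{LT}. Exchanging the tails of two
independent paths is familiar from Karlin and McGregor \cite{KM}, who do
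so when the paths meet. Here it is done when they move apart, and it
amounts to L\'evy's reflection applied to their difference. Our
contribution is to observe that this one exchange compares the moments
directly, because \textit{both} of the new sums can be used and they are
independent.

Section~\ref{Smain} contains the whole proof. Section~\ref{Sfurther} adds
two complements: the optimal order of growth of the constant for abelian
groups, which relies on hypercontractivity, and a version for non-abelian
metric semigroups.

\section{The Khinchin--Kahane inequality for abelian metric groups}
\label{Smain}

\subsection{Metric groups}

We keep the terminology of \cite{KR}.

\begin{definition}\label{Dmetric}
A \textit{metric (semi)group} is a (semi)group $\G$ with a metric $d$ for
which $d(ac,bc) = d(a,b) = d(ca,cb)$ whenever $a,b,c \in \G$.
\end{definition}

In an abelian metric group, written additively, put $|g| := d(0,g)$.
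Invariance gives $|-g| = |g|$ and $|g+h| \leqslant |g| + |h|$. For a
$\G$-valued random variable $X$ we write $\| X \|_q := \be[|X|^q]^{1/q}$,
and for real $t$ we write $t_+ := \max(t,0)$. All random variables below
take finitely many values, so all their moments are finite.

\subsection{The inequality and its proof}

\begin{theorem}[Khinchin--Kahane]\label{Tmain}
Let $\G$ be an abelian metric group, let $x_1, \dots, x_n \in \G$, and
put $S = \sum_{k=1}^n r_k x_k$. Then for all $p,q \in [1,\infty)$,
\begin{equation}\label{Emain}
\| S \|_q \leqslant 12 q \, 6^{-1/q} \, \| S \|_p.
\end{equation}
\end{theorem}

\begin{proof}
Put $m := \be |S|$. Since $m \leqslant \| S \|_p$, it is enough to treat
$p=1$. We may assume $m>0$, as otherwise $S=0$ almost surely. Changing
the sign of $r_k$ shows that $S - 2 r_k x_k$ has the same law as $S$.
Taking expectations in $|2x_k| \leqslant |S| + |S - 2 r_k x_k|$ therefore
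gives $|2 x_k| \leqslant 2m$.\medskip

\noindent \textbf{Step 1: exchange the tails.}
Let $(r'_k)$ be an independent copy of $(r_k)$, and put
\[
S' := \sum_{j=1}^n r'_j x_j, \qquad
D_k := \sum_{j=1}^k (r_j - r'_j) x_j \quad (0 \leqslant k \leqslant n).
\]
Let $\tau$ be the first $k$ with $|D_k| > 4m$, or $\tau := n$ if there is
none. Since $D_k - D_{k-1} \in \{ 0, \pm 2 x_k \}$, we have
$|D_\tau| \leqslant 4m + 2m = 6m$.

Now exchange $r_j$ and $r'_j$ for all $j > \tau$. This does not change
$\tau$, so it is an involution of $\{ \pm 1 \}^{2n}$ and preserves the
uniform measure. It turns $S$ and $S'$ into
\[
U := S' + D_\tau \qquad \text{and} \qquad V := S - D_\tau
\]
respectively. Hence $U$ and $V$ are also independent copies of
$S$.\medskip

\noindent \textbf{Step 2: take expectations.}
We claim that, at every point of $\{ \pm 1 \}^{2n}$,
\begin{equation}\label{Ekey}
4m \, (|S| - 6m)_+^q \leqslant |S'| \, |S|^q + |U| \, |V|^q.
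\end{equation}
We may suppose $|S| > 6m$. Both $|S|$ and $|V|$ are at least $|S| - 6m$,
so it suffices to show that $|S'| + |U| \geqslant 4m$. If
$|D_\tau| > 4m$, this follows from $D_\tau = U - S'$. If not, then
$\tau = n$, so $U = S$ and $|U| > 6m$. This proves the claim.

By independence, each of the two products on the right of~\eqref{Ekey}
has mean $m \, \be[|S|^q]$. Thus
$\be[(|S| - 6m)_+^q] \leqslant \frac{1}{2} \be[|S|^q]$. Also
$\be[\min(|S|,6m)^q] \leqslant (6m)^{q-1} \be|S| = 6^{q-1} m^q$.
Minkowski's inequality, applied to $|S| = \min(|S|,6m) + (|S|-6m)_+$, now
gives
\[
\| S \|_q \leqslant 6^{1-1/q} \, m + 2^{-1/q} \, \| S \|_q.
\]
Since $(1 - \frac{1}{2q})^q \geqslant \frac{1}{2}$ by Bernoulli's
inequality, we have $1 - 2^{-1/q} \geqslant \frac{1}{2q}$,
and~\eqref{Emain} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TKR}]
The triangle inequality gives
$|2^l S| \leqslant 2^l |S| \leqslant 2q |S|$. By~\eqref{Emain},
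\[
\| 2^l S \|_q \leqslant 24 q^2 (1/6)^{1/q} \, \| S \|_p
\leqslant 64 q^2 (q/4)^{1/q} \, \| S \|_p. \qedhere
\]
\end{proof}

\begin{remark}
In a group, the summands and partial sums of $S$ need not be controlled
by $S$. For instance, if $\G = \Z/2\Z$, $n=2$ and $x_1 = x_2 = 1$, then
$S = 0$ although $|x_1| > 0$. This is why L\'evy's inequality in
\cite{KR} concerns doubled partial sums. In the proof above the doubling
occurs only in the increments of $D_k$, and so it does not reach the
conclusion.
\end{remark}

\section{Growth of the constant, and non-abelian semigroups}
\label{Sfurther}

Neither of the following results is needed for Theorems~\ref{TKR}
and~\ref{Tmain}.

\subsection{Growth of the constant}

The constant in~\eqref{Emain} is linear in $q$, whereas in Banach spaces
the right order is $\sqrt{q}$. That order can be reached in abelian
metric groups too, at the price of quoting a deeper result. For
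$f : \{ \pm 1 \}^n \to \mathbb{R}$, let
$T_\rho f(\varepsilon) :=
\be f(\varepsilon_1 \eta_1, \dots, \varepsilon_n \eta_n)$,
where the $\eta_k$ are independent signs with mean $\rho$. Bonami's
hypercontractive inequality \cite{Bon} states that, for the uniform
probability measure, $\| T_\rho f \|_{L^q} \leqslant \| f \|_{L^p}$
whenever $1 < p \leqslant q < \infty$ and
$0 \leqslant \rho \leqslant \sqrt{(p-1)/(q-1)}$. We follow Borell's use
of it \cite{Bor}, with an integer decomposition in place of convexity and
homogeneity.

\begin{prop}
Let $S$ be as in Theorem~\ref{Tmain}, let $1 < p \leqslant q < \infty$,
and let $N \geqslant \sqrt{(q-1)/(p-1)}$ be an odd integer. Then
$\| S \|_q \leqslant N \| S \|_p$.
\end{prop}

\begin{proof}
Put $f(\varepsilon) := |\sum_k \varepsilon_k x_k|$. Independently for
each $k$, choose $(\eta_{1k}, \dots, \eta_{Nk})$ uniformly among the sign
vectors with sum $1$. Then
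\[
\sum_{k=1}^n \varepsilon_k x_k
= \sum_{i=1}^N \sum_{k=1}^n \varepsilon_k \eta_{ik} x_k,
\]
and for each $i$ the signs $\eta_{i1}, \dots, \eta_{in}$ are independent
with mean $1/N$. Using the triangle inequality and averaging over $\eta$,
we get $f \leqslant N \, T_{1/N} f$. Now apply Bonami's inequality.
\end{proof}

Theorem~\ref{Tmain} gives $\| S \|_2 \leqslant 10 \| S \|_1$, so
$\| S \|_q \leqslant 10 (\sqrt{q-1} + 2) \| S \|_1$ for $q \geqslant 2$.
The order $\sqrt{q}$ cannot be lowered, as one sees from the central
limit theorem with $\G = \Z$ and all $x_k = 1$.

\subsection{Non-abelian metric semigroups}

The exchange in Step~1 keeps the summands in their original order, and
needs no inverses. It therefore proves more.

\begin{theorem}
Let $\G$ be a metric semigroup, and let
$z, a_1, b_1, \dots, a_n, b_n \in \G$. Put $X_k := a_k$ if $r_k = 1$ and
$X_k := b_k$ otherwise, and let $Z := d(z, X_1 \cdots X_n)$. Then for
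$0 < p \leqslant 1$ and $p \leqslant q < \infty$,
\[
\be[Z^q]^{1/q} \leqslant (12 q/p)^{1/p} \, \be[Z^p]^{1/p}.
\]
\end{theorem}

\begin{proof}
Since $d^p$ is again an invariant metric, we may replace $(d,p,q)$ by
$(d^p,1,q/p)$ and so assume $p=1$. Write $|g| := d(z,g)$,
$S := X_1 \cdots X_n$ and $m := \be |S|$; as before we may assume $m>0$.
Changing the sign of $r_k$ preserves the law of $S$ and moves $S$ by
exactly $d(a_k,b_k)$, so $d(a_k,b_k) \leqslant 2m$.

Take an independent copy $S' = X'_1 \cdots X'_n$, and put $\delta_0 := 0$
and $\delta_k := d(X_1 \cdots X_k, X'_1 \cdots X'_k)$. By invariance,
$\delta_k \leqslant \delta_{k-1} + d(X_k, X'_k)
\leqslant \delta_{k-1} + 2m$. Define $\tau$ as in Step~1, with $\delta_k$
in place of $|D_k|$, so that $\delta_\tau \leqslant 6m$. The same
involution shows that
\[
U := X_1 \cdots X_\tau X'_{\tau+1} \cdots X'_n, \qquad
V := X'_1 \cdots X'_\tau X_{\tau+1} \cdots X_n
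\]
are independent copies of $S$. Moreover $d(U,S') = d(V,S) = \delta_\tau$,
so $|S'| + |U| \geqslant \delta_\tau$ and $|V| \geqslant |S| - 6m$; and
$U = S$ if $\delta_\tau \leqslant 4m$. These are the only facts used in
Step~2, which now applies unchanged.
\end{proof}

In particular, taking $z = 1$, $a_k = x_k$ and $b_k = x_k^{-1}$ gives a
Khinchin--Kahane inequality for the products $x_1^{r_1} \cdots x_n^{r_n}$
in every group with a bi-invariant metric.

\end{document}
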